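# Record length for network reconstruction of balanced dynamical trees with unobserved nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The log-coherence distance allows one to reconstruct trees of dynamical systems with hidden nodes from exact spectra. This paper studies how long a record is needed when the spectra are unknown. For balanced trees of random variables with short links, a number of samples polylogarithmic in the number $n$ of observed nodes is known to suffice. It is proven that no positive bound $g$ on the log-coherence length of the links gives such a guarantee for dynamical trees, even with second-order links. The exact exponent is then found for balanced binary Gaussian trees with unit spectra and regular finite impulse response links. When the link order grows slowly and the noise margin vanishes slowly, the minimax record length is $n^{\gamma(g)+o(1)}$, where $\gamma(g)=1/\big(2(2^{1/(8g)}-1)\big)$. A polynomial-time algorithm attains this exponent.

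## I. INTRODUCTION

Networks of dynamical systems serve as models in finance, neuroscience and power distribution. Their links must often be inferred from passive measurements taken at only some of the nodes.

Materassi and Salapaka [1] studied this problem for polytrees whose hidden nodes have degree at least three and outdegree at least two. They introduced the log-coherence distance, which is additive along the paths of a rooted tree, and used it to carry the method of [2] from random variables to processes. Further results on latent polytrees appear in [3], [4], [5]. The guarantee of [1] assumes exact spectra, and the natural improvement would be a guarantee for short records.

For trees of random variables such guarantees depend on a threshold. Give a link with correlation $\rho$ the length $-\log\rho^2$. A balanced binary Gaussian tree with $n$ leaves can be recovered from $O(\log^2 n)$ samples if its lengths lie in a fixed interval $(f,g)$ with $0<f<g<\log 2$. If $g>\log 2$, polynomially many samples are needed [6]. This Kesten–Stigum transition was first established for Ising models [7], [8]. For dynamical networks, logarithmic bounds are known when all nodes are observed and the link gains are bounded below at every frequency [9].

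The log-coherence distance equals $-\log\rho^2$ on a static link, so one may expect a similar transition for it. We show that there is none. If the links are only known to have log-coherence length at most $g$, polynomially long records are needed for every $g>0$. For the balanced trees of Section II, in the regime of Section III with vanishing noise margin, the exact exponent is

$$\gamma(g):=\frac{1}{2\left(2^{1/(8g)}-1\right)}. \tag{1}$$

The lower bound applies to every class of polytrees that contains these trees. The upper bound is proven only for the balanced class.

The reason is that the distance controls only an average over frequency. The links $k$ levels below a hidden node can conceal that node from a record of length $e^L$ on a band of relative width $g/(L+\frac k2\log2)$. These widths form a harmonic series, so enough levels conceal a quarter of all frequencies, however small $g$ is. A quarter suffices, because resolving an internal link requires four subtrees to be visible at the same frequency.

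Several tools are borrowed. Reconstruction level by level comes from [7], recursive weights from [6], the averaging of exponentiated distances from [10], and the discarding of long distances from [11]. Lemma 10 adapts the cutset viewpoint of [12]. Random signs are a standard device in minimax testing [13].

Section II defines the models and Section III states the problem. Section IV contains the lemmas, and Section V proves the two bounds. Section VI gives numerical values and an example with second-order links.

## NOTATION

- $\langle F\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega$; measures of sets and convolutions are normalized in the same way
- $\Phi_{uv}(\omega)$: cross power spectral density of $x_u$ and $x_v$
- $\Phi$: spectral density matrix of the observed nodes
- $\mathrm{KL}$, $\mathrm{TV}$: relative entropy and total variation distance
- $\|\cdot\|$, $\|\cdot\|_F$: Euclidean or operator norm, and Frobenius norm
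- $a:=\frac12\log 2$, where all logarithms are natural

## II. PRELIMINARY DEFINITIONS AND NOTIONS

**Definition 1 (Balanced tree):** Take four complete binary trees of depth $D$, called *branches*, directed away from their top nodes $v_1,\dots,v_4$. Add a root $p$, a node $p'$ and a link $p\to p'$. Make two of the top nodes children of $p$ and the other two children of $p'$. The $n=2^{D+2}$ leaves are observed and are labelled $1,\dots,n$ in an arbitrary order. All other nodes are hidden. The *topology* is the undirected leaf-labelled tree.

A node $k$ links below the top of its branch has *level* $k$, and so does the link entering it. Two nodes of the same level with a common parent are *siblings*.

**Definition 2 (Balanced dynamical tree):** The root process is Gaussian white noise of unit variance. Every other node $v$, with parent $u$, satisfies

$$x_v=H_v(z)x_u+e_v .$$

Here $H_v$ is real-rational, causal and stable, with $|H_v|<1$ on the unit circle. The noises $e_v$ are zero-mean stationary Gaussian processes with spectra $1-|H_v|^2$, independent of each other and of the root.

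These networks are minimal latent Linear Dynamic Polytrees in the sense of [1]. Every node has unit spectrum. The function $\Phi_{uv}$ is the product of the transfer functions, or their conjugates, along the path from $u$ to $v$.

**Definition 3 (Log-coherence length):** Put $w_v(\omega):=-\log|H_v(e^{i\omega})|^2$. The *length* of the link entering $v$ is $\langle w_v\rangle$.

This is the distance of [1] between the two ends of the link, with the integral normalized by $2\pi$. For the coherence $C_{uv}:=|\Phi_{uv}|^2$, the quantity $-\log C_{uv}$ is the sum of the functions $w$ along the path.

*The class of models*

**Definition 4:** The class $\mathcal B(n,f,g,K)$ consists of the balanced dynamical trees with $n$ leaves in which every link satisfies the following conditions.

- (A1) *Regularity:* $H_v$ is a polynomial in $z^{-1}$ of degree at most $K$, and $|dH_v/d\omega|\le K|H_v|$ on the unit circle.
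- (A2) *Noise margin:* $w_v(\omega)\ge f$ for all $\omega$.
- (A3) *Length:* $\langle w_v\rangle\le g$.

We write $\rho:=e^{-f/2}$ and $\lambda:=1-e^{-f}$. By (A2), every noise spectrum is at least $\lambda$. We will use the standard fact that a semidefinite inequality between spectral densities, valid at every frequency, also holds between the covariance matrices of any finite record.

## III. PROBLEM FORMULATION

An estimator knows $f,g,K$ and observes the leaves at times $1,\dots,N$. Determine the smallest length $N^*$ for which some estimator returns the correct topology with probability at least $2/3$ on every member of $\mathcal B(n,f,g,K)$.

We fix $g>0$ and let $n\to\infty$. The parameters $f>0$ and $K$ may depend on $n$, subject to

$$(\log n)^9\le K\le n^{o(1)},\qquad 1/f\le n^{o(1)},\qquad f\to f_0\in[0,g/3). \tag{2}$$

Both a constant margin $f<g/3$ and the margin $f=1/\log n$ are allowed.

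## IV. PRELIMINARY RESULTS

The exponent (1) enters both bounds through the same limit. Since $aD/\log n\to 1/2$, for fixed $\beta>0$ we have

$$\sum_{k=1}^{D}\frac{g}{\beta\log n+ak}\longrightarrow\frac ga\log\Big(1+\frac1{2\beta}\Big). \tag{3}$$

The limit is greater than $1/4$ if $\beta<\gamma(g)$, and smaller than $1/4$ if $\beta>\gamma(g)$.

To build filters and to estimate spectra we use the kernel

$$V_M(\omega):=\frac{4^M}{\binom{2M}{M}}\cos^{2M}(\omega/2)\le 2\sqrt M\,e^{-M\omega^2/4},\qquad |\omega|\le\pi, \tag{4}$$

which satisfies $\langle V_M\rangle=1$. Write $\tilde F:=V_M*F$. This is a trigonometric polynomial of degree at most $M$, with values in the convex hull of the values of $F$.

**Lemma 5 (Smoothing):** Let $M=D^8$, let $\delta=D^{-3}$, and let $\eta$ be a fixed negative power of $n$. For large $n$ the following hold.

1) The mass of $V_M$ outside $[-\delta,\delta]$ is at most $\eta/2$. Hence $|\tilde F(\omega)-F(\omega)|\le\eta$ if $|F|\le1$ and $F$ is constant within distance $\delta$ of $\omega$.
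2) If $\eta\le F\le1$, then $|\tilde F'|\le 2M\tilde F$.

*Proof:* By (4) the mass in question is at most $2D^4e^{-D^2/4}$, which proves 1). Next, $V_M'=-M\tan(\omega/2)V_M$. Thus $|V_M'|\le MV_M$ for $|\omega|\le\pi/2$, and $|V_M'|\le 2M^{3/2}2^{1/2-M}\le\eta$ elsewhere. It follows that $|\tilde F'|\le M\tilde F+\eta\le2M\tilde F$. ■

A weak signal is harder to detect when its sign is unknown.

**Lemma 6 (Random sign):** If $\Sigma\succeq\lambda I$, then

$$\mathrm{KL}\Big(\tfrac12\mathcal N(\mu,\Sigma)+\tfrac12\mathcal N(-\mu,\Sigma)\,\Big\|\,\mathcal N(0,\Sigma)\Big)\le\frac{\|\mu\|^4}{2\lambda^2}.$$

*Proof:* Let $t=\mu^T\Sigma^{-1}\mu\le\|\mu\|^2/\lambda$. Under $\mathcal N(0,\Sigma)$ the likelihood ratio has second moment $\cosh t$. By Jensen's inequality the relative entropy is at most $\log\cosh t\le t^2/2$. ■

The remaining results serve the upper bound. They concern a member of $\mathcal B(n,f,g,K)$, a truncation level $\Lambda\ge2$, and the tolerance $\kappa:=\min(f,1)/(4D)$.

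**Definition 7 (Aggregate coherence):** At a given frequency, for nonnegative vectors $\theta,\phi\in\mathbb R^n$, let

$$[\theta,\phi]:=\sum_{i,j=1}^n\theta_i\phi_jC_{ij}.$$

An estimate $\hat s>0$ of $[\theta,\phi]$ is *accurate* if $\big|\log\hat s-\log\max([\theta,\phi],e^{-\Lambda})\big|\le\kappa$.

An aggregate can be estimated even when its individual terms are too small to be estimated.

**Lemma 8 (Estimation):** Let $\omega$ and $\theta,\phi\ge0$ be given, with $[\theta,\theta]\le4$ and $[\phi,\phi]\le4$. For $0<\alpha<1/2$, a record of length $O\big(e^\Lambda D^2K^2\kappa^{-4}\log(1/\alpha)\big)$ yields an accurate estimate of $[\theta,\phi]$ with probability at least $1-\alpha$. The number of arithmetic operations is polynomial in $n$ and this length.

*Proof:* The proof is in the Appendix. ■

Each hidden node of a branch will be represented by weights on the leaves below it.

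**Definition 9 (Weights):** Fix a frequency. For a leaf $v$, let $\theta_v$ be its coordinate vector. For a node $v$ of a branch with children $b,c$, let

$$\theta_v:=(\theta_b+\theta_c)/\sqrt{e^\kappa\hat s}, \tag{5}$$

where $\hat s$ is an accurate estimate of $[\theta_b+\theta_c,\theta_b+\theta_c]$. Put $r_v:=\sum_i(\theta_v)_iC_{vi}$ and $\ell_v:=-\log r_v$.

Accuracy gives $[\theta_v,\theta_v]\le1$. For leaves $i,j$ below $v$ we have $C_{ij}\ge C_{vi}C_{vj}$, so $r_v^2\le[\theta_v,\theta_v]$ and $\ell_v\ge0$. For distinct nodes $u,v$ of the same level, the product formula for coherences gives

$$d(u,v):=-\log[\theta_u,\theta_v]=\ell_u+\ell_v-\log C_{uv}\ge0. \tag{6}$$

The next lemma limits how well the links below a node can conceal it.

**Lemma 10 (Harmonic bound):** Let $v$ have level $D-h$. At a given frequency, let $\bar w_k$ be the mean of $w$ over the $2^k$ links that lie $k$ levels below $v$. Then

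$$\min(\ell_v,\Lambda)\le\Lambda\sum_{k=1}^{h}\frac{\bar w_k}{\Lambda+ak}+1+\tfrac12\log(D+2).$$

*Proof:* Define $m_v=1$ at the leaves. At a node with children $b,c$, define

$$m_v=\min\Big\{1,\ \big(e^{-w_b}m_b+e^{-w_c}m_c\big)/\sqrt2\Big\}.$$

We first show by induction that $r_v^{-2}\le t_hm_v^{-2}$, where $t_h:=e^{2\kappa h}(1+h/2)$. This holds at the leaves. Put $y_b=e^{-w_b}r_b$ and $y_c=e^{-w_c}r_c$. By accuracy, $e^\kappa\hat s\le e^{2\kappa}(2+2y_by_c)$ in (5). By induction, $(y_b+y_c)^2\ge2m_v^2/t_{h-1}$. Therefore

$$\frac1{r_v^2}=\frac{e^\kappa\hat s}{(y_b+y_c)^2}\le e^{2\kappa}\Big(\frac2{(y_b+y_c)^2}+\frac12\Big)\le e^{2\kappa}\Big(\frac{t_{h-1}}{m_v^2}+\frac12\Big)\le\frac{t_h}{m_v^2}.$$

Since $t_h\le D+2$, we obtain $\ell_v\le X+\frac12\log(D+2)$, where $X:=-\log m_v$.

Now follow a uniformly random downward path from $v$, and let $W_k$ be the value of $w$ on its $k$-th link. Let $\tau\ge0$ be the number of steps to the first node with $m=1$, and put $Y=\sum_{k\le\tau}W_k-a\tau$. Unrolling the definition of $m_v$ gives $m_v=E[e^{-Y}]$. Hence $E[(X-Y)^+]\le E[e^{X-Y}]=1$, and

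$$\min(X,\Lambda)\le E[\min(Y^+,\Lambda)]+1.$$

For $0\le y\le\Lambda$ we have $y/\Lambda\le(y+a\tau)/(\Lambda+a\tau)$. Consequently, on every path,

$$\frac{\min(Y^+,\Lambda)}{\Lambda}\le\frac{\sum_{k\le\tau}W_k}{\Lambda+a\tau}\le\sum_{k=1}^h\frac{W_k}{\Lambda+ak}.$$

Taking expectations completes the proof, since $E[W_k]=\bar w_k$. ■

Finally, we give a test for siblings. Let $\Omega$ be a grid of $\lceil KD\rceil$ equally spaced frequencies on the circle, with average $\langle\cdot\rangle_\Omega$. At each $\omega\in\Omega$, let $\hat d(u,v)$ be minus the logarithm of an accurate estimate of $[\theta_u,\theta_v]$, so that

$$|\hat d-\min(d,\Lambda)|\le\kappa. \tag{7}$$

Call a pair $u,v$ of the same level *close* if $\langle\hat d(u,v)\rangle_\Omega\le(\Lambda-1)/2$. Call it *refuted* if there are two further nodes $b,c$ of that level and a frequency in $\Omega$ at which

$$\hat d(u,b)+\hat d(v,c)+f\le\hat d(u,v)+\hat d(b,c)\le\Lambda-1. \tag{8}$$

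**Lemma 11 (Sibling test):** Let $\Lambda=\beta\log n$ with $\beta>\gamma(g)$ fixed, and let $n$ be large. Two nodes of the same level are siblings if and only if they are close and not refuted.

*Proof:* By (A1) every function $w_v$ is $2K$-Lipschitz, so $\langle w_v\rangle_\Omega\le g+2\pi/D$. Lemma 10 and (3) then give a constant $c_0>0$ such that

$$\langle\min(\ell_v,\Lambda)\rangle_\Omega\le(\tfrac14-c_0)\Lambda$$

for every node $v$ of a branch. By (6) and (7), any two nodes of the same level joined by at most four links are close.

If $u,b$ are siblings and $v,c$ are two further nodes of their level, the paths from the parent of $u$ to $v$ and to $c$ share their first link. Thus (6) and (A2) give, at every frequency,

$$d(u,v)+d(b,c)\ge d(u,b)+d(v,c)+2f. \tag{9}$$

Also, if two values of $\hat d$ sum to at most $\Lambda-1$, then (7) shows that neither is affected by the truncation. Each is then within $\kappa$ of $d$.

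Suppose that $u,v$ are siblings. They are close. If (8) held, we would have

$$d(u,b)+d(v,c)\le d(u,v)+d(b,c)-f+4\kappa .$$

Since $4\kappa\le f$, this contradicts (9) with $v$ and $b$ exchanged.

Suppose instead that $u,v$ are close but are not siblings. Let $b$ be the sibling of $u$. Besides $u$ and $b$, at least two nodes of this level lie within four links of $b$. Choose one, $c$, different from $v$. Both $u,v$ and $b,c$ are close, so the right inequality in (8) holds at some frequency in $\Omega$. At that frequency, (7) and (9) give

$$\hat d(u,b)+\hat d(v,c)\le\hat d(u,v)+\hat d(b,c)-2f+4\kappa .$$

Hence the pair $u,v$ is refuted. ■

## V. THE OPTIMAL RECORD LENGTH FOR BALANCED TREES

### A. Lower bound

**Theorem 12:** Assume (2) and fix $0<\beta<\gamma(g-f_0)$. If $N\le n^\beta$, every estimator fails with probability at least $\frac12-o(1)$ on some member of $\mathcal B(n,f,g,K)$.

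*Proof:* Choose $0<g'<g-f_0$ and $\beta'$ with $\beta<\beta'<\gamma(g')$. Put

$$L=\beta'\log n,\qquad \varepsilon_k^2=e^{-L-ak},\qquad \eta=n^{-\beta'-3},$$

and take $M,\delta$ as in Lemma 5. Throughout, $n$ is large.

*Step 1: the bands.* For $j=1,\dots,4$, let $Q_j=\{\omega:(j-1)\pi/4\le|\omega|<j\pi/4\}$. By (3), whose first term tends to zero, $Q_j$ can be partitioned into bands $B_{j2},\dots,B_{jD}$ such that $B_{jk}$ is a symmetric pair of intervals of total measure at most $g'/(L+ak)$.

These intervals have at most $8D$ endpoints, including $0$ and $\pi$. Let $Z_s$ be the set of frequencies within distance $s\delta$ of an endpoint.

*Step 2: the branches.* Every link of level 1 is $\rho z^{-M}\tilde F$, where $F=\eta$ on $Z_3$ and $F=1$ elsewhere.

For $k\ge2$, let $(F_{jk},G_{jk})$ equal $(\eta,\operatorname{sgn}\omega)$ on $B_{jk}\setminus Z_1$ and $(1,0)$ elsewhere. The link entering a node $v$ of level $k$ in branch $j$ is

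$$H_v=\rho z^{-M}\big(\tilde F_{jk}+i\sigma_v\varepsilon_k\tilde G_{jk}\big),\qquad\sigma_v\in\{-1,1\}. \tag{10}$$

Since $\tilde F_{jk}$ is even and $\tilde G_{jk}$ is odd, this is a real polynomial in $z^{-1}$ of degree at most $2M$. Its modulus does not depend on $\sigma_v$, so neither does the law of $e_v$.

*Step 3: the two topologies.* Both use the same labelled branches and the constant link $\rho$ from $p$ to $p'$.

- In $T$, the nodes $v_1,v_2$ are children of $p$, and the link entering each of the four top nodes is $\rho^2z^{-M}$.
- In $T'$, the nodes $v_1,v_3$ are children of $p$, and the link entering $v_j$ is $z^{-M}(V_M*\rho^{2+\varphi_j})$.

The step functions $\varphi_j$ are given by the following table.

| | $\varphi_1$ | $\varphi_2$ | $\varphi_3$ | $\varphi_4$ |
|---|---|---|---|---|
| on $Q_1$ | 0 | 1 | −1 | 0 |
| on $Q_2$ | 1 | 0 | 0 | −1 |
| on $Q_3$ | −1 | 0 | 0 | 1 |
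| on $Q_4$ | 0 | −1 | 1 | 0 |

Let $\Psi_{jl},\Psi'_{jl}\in[0,1]$ be the cross spectra of $x_{v_j}$ and $x_{v_l}$ in $T$ and $T'$. Before smoothing, they agree when $\varphi_j+\varphi_l$ equals $-1$ for the pairs $12,34$, equals $1$ for the pairs $13,24$, and equals $0$ for the pairs $14,23$. Row $m$ of the table meets this requirement for every pair that avoids $m$. By Lemma 5,

$$|\Psi_{jl}-\Psi'_{jl}|\le2\eta\quad\text{on }Q_m\setminus Z_1,\qquad m\notin\{j,l\}. \tag{11}$$

*Step 4: membership in the class.* Every link has modulus at most $\rho$, because smoothing preserves the unit disc and $\eta^2+\varepsilon_k^2\le1$. This is (A2).

The five central links have $w\le3f\le g$. A link of level 1 has $w=O(D)$ on $Z_4$, a set of measure $O(D^{-2})$, and $w\le f+o(1)$ elsewhere. These links therefore satisfy (A3). They satisfy (A1) by Lemma 5.

Consider (10). The kernel centred at any frequency gives mass at most $\eta/2$ to at least one of the two halves of $B_{jk}\setminus Z_1$. Thus $\tilde F_{jk}+|\tilde G_{jk}|\ge1-\eta$, which gives $|H_v|\ge\rho\varepsilon_k/2$ everywhere. Outside $B_{jk}$ we have $|H_v|\ge\rho(1-\eta)$. It follows that

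$$\langle w_v\rangle\le f+o(1)+\frac{g'}{L+ak}\,(L+ak+\log4)\le g .$$

Lemma 5 gives $|\tilde F_{jk}'|\le2M\tilde F_{jk}$, and Bernstein's inequality gives $|\tilde G_{jk}'|\le M$. Hence

$$|H_v'|\le M|H_v|+2M\rho\tilde F_{jk}+M\rho\varepsilon_k\le5M|H_v|\le K|H_v|.$$

Both networks thus belong to the class for every choice of signs.

*Step 5: the signed terms cannot be detected.* Let $\mathbb P$ be the law of the observed record under $T$ with independent uniform signs. Let $\mathbb P_0$ be its law when every $\sigma_v$ in (10) is replaced by zero and the noises are left unchanged. Define $\mathbb P'$ and $\mathbb P_0'$ in the same way for $T'$.

Enlarge the record to include each node of level $k$, for $0\le k\le D$, at the times from $1-2M(D-k)$ to $N$. Each window has length at most $N':=N+2MD$. Reveal these windows in order of increasing level. Levels 0 and 1 have the same law in the two models.

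Let $v$ have level $k\ge2$ and parent $u$. Both $\sigma_v$ and $e_v$ are independent of the windows revealed earlier. Given those windows, the two models for the window of $v$ differ only by a shift $\sigma_v\mu_v$. Here $\mu_v$ is the window of the process $(i\rho\varepsilon_kz^{-M}\tilde G_{jk})x_u$, which is determined by the window of $u$.

For every choice of signs, $x_u$ is Gaussian white noise of unit variance. Each entry of $\mu_v$ is then Gaussian with variance at most $\varepsilon_k^2$, so $E\|\mu_v\|^4\le3(N'\varepsilon_k^2)^2$. Data processing, the chain rule and Lemma 6 give

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\sum_{k=2}^D4\cdot2^k\,\frac{3(N'\varepsilon_k^2)^2}{2\lambda^2}\le6D\Big(\frac{N'e^{-L}}{\lambda}\Big)^2\longrightarrow0,$$

where we used $2^k\varepsilon_k^4=e^{-2L}$. The same bound holds for $\mathrm{KL}(\mathbb P'\|\mathbb P_0')$.

*Step 6: without the signed terms, the topologies cannot be distinguished.* Under $\mathbb P_0$ and $\mathbb P_0'$, a leaf $i$ of branch $j$ has the form $x_i=R_jx_{v_j}+y_i$. The filter $R_j$ is the product of the links down the branch. The vector process $y$ is independent of the top nodes and has the same law in both models.

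The observed spectra therefore agree within each branch. Between branches $j\ne l$, their entries differ by $R_j\overline{R_l}(\Psi_{jl}-\Psi'_{jl})$. This has modulus at most $2\eta$ at every frequency:

- on $Z_2$, the link of level 1 gives $|R_j|\le2\eta$;
- on $Q_m\setminus Z_2$ with $m\in\{j,l\}$, the frequency lies in some $B_{mk}$, and the link of level $k$ gives $|R_m|\le2\eta$;
- at all other frequencies, (11) applies.

The leaf noises make both spectral matrices at least $\lambda I$. So the covariance matrices $\Sigma,\Sigma'$ of the two records satisfy $\Sigma\succeq\lambda I$ and $\|\Sigma'-\Sigma\|\le2n\eta$. The $nN$ eigenvalues $t_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ have modulus at most $2n\eta/\lambda=o(1)$. Hence

$$\mathrm{KL}(\mathbb P_0'\|\mathbb P_0)=\tfrac12\sum_i\big(t_i-\log(1+t_i)\big)\le nN(2n\eta/\lambda)^2\longrightarrow0 .$$

Pinsker's inequality and the triangle inequality now give $\mathrm{TV}(\mathbb P,\mathbb P')\to0$. Since $T\ne T'$, the success probabilities of any estimator under $\mathbb P$ and $\mathbb P'$ sum to at most $1+o(1)$. Some topology and some choice of signs therefore give success probability at most $\frac12+o(1)$. ■

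### B. An algorithm that attains the exponent

The algorithm averages coherences rather than signals, so it never has to estimate the phase of a link.

**Algorithm**

1) Split the record into $D+1$ equal segments separated by gaps longer than $(2D+3)K$.
2) Start with the leaves as the current nodes. At each $\omega\in\Omega$, their weights are the coordinate vectors.
3) For $k=D,D-1,\dots,0$, using a new segment each time:
   - a) for every pair $u,v$ of current nodes and every $\omega\in\Omega$, estimate $[\theta_u,\theta_v]$ and $[\theta_u+\theta_v,\theta_u+\theta_v]$ by Lemma 8;
   - b) find the pairs that are close and not refuted, and report failure if they do not partition the current nodes;
   - c) give each pair a new parent with weights (5), and make these parents the current nodes.
4) Join the two remaining nodes by a link.

**Theorem 13:** Assume (2) and fix $\beta>\beta'>\gamma(g)$. Run the algorithm with $\Lambda=\beta'\log n$ on a record of length $\lceil n^\beta\rceil$. For large $n$, it returns the topology of any member of $\mathcal B(n,f,g,K)$ with probability at least $1-1/n$, using polynomially many arithmetic operations.

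*Proof:* A path between leaves has at most $2D+3$ links, so the observed covariances vanish at lags greater than $(2D+3)K$. The segments are jointly Gaussian and hence independent.

Suppose that all estimates in the earlier rounds were accurate. By Lemma 11 and induction, the current nodes are the true nodes of level $k$, and their weights satisfy Definition 9. These weights are independent of the new segment. Every vector $\theta$ used in step 3a has $[\theta,\theta]\le4$, so Lemma 8 applies conditionally on the earlier rounds.

Take $\alpha=n^{-4}/|\Omega|$. Each round uses at most $n^2|\Omega|$ estimates. The probability that some estimate is inaccurate is thus at most $(D+1)/n^2\le1/n$. If all are accurate, Lemma 11 shows that every pairing is correct.

By Lemma 8 and (2), the total length required is $n^{\beta'+o(1)}\le n^\beta$. The tests take $O(n^4|\Omega|)$ operations per round. ■

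**Corollary 14:** Under (2),

$$n^{\gamma(g-f_0)-o(1)}\le N^*\le n^{\gamma(g)+o(1)}.$$

In particular, if $f_0=0$, then $N^*=n^{\gamma(g)+o(1)}$.

## VI. EXAMPLES

### A. Values of the exponent

Condition (A3) says that the geometric mean over frequency of each link's coherence is at least $e^{-g}$.

| $g$ | $1/32$ | $1/16$ | $1/8$ | $1/4$ | $\log 2$ |
|---|---|---|---|---|---|
| $e^{-g}$ | 0.97 | 0.94 | 0.88 | 0.78 | 0.50 |
| $\gamma(g)$ | $1/30$ | $1/6$ | $1/2$ | 1.21 | 3.76 |

For $g$ just below $\log2$ and a small constant margin $f$, static trees need only $O(\log^2n)$ samples [6]. Dynamical trees with the same $f$ and $g$, and with $K$ as in (2), need more than $n^{3.7}$. As $g\to0$, the exponent behaves like $2^{-1-1/(8g)}$. It vanishes faster than any power of $g$ but is never zero.

### B. Links of second order

The filters of Theorem 12 have growing order. A polynomial lower bound, with a smaller exponent, already holds for a fixed set of second-order filters.

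**Proposition 15:** Let $0<f<g/3$ be fixed. There are a constant $c>0$ and a finite set of causal stable filters of order at most two, all satisfying (A2) and (A3), with the following property. For each $n$ there are two balanced dynamical trees, with different topologies and all links in this set, whose records of length $N=o(n^c)$ have total variation distance $o(1)$.

*Proof:* For $0<r<1$ let

$$b_\vartheta(z)=\frac{1+r}2\cdot\frac{1-e^{i\vartheta}z^{-1}}{1-re^{i\vartheta}z^{-1}},\qquad H^{(\vartheta)}=\rho\,b_\vartheta b_{-\vartheta}.$$

On the unit circle $|b_\vartheta|\le1$, and $|b_\vartheta|\le1/4$ on the arc $|\omega-\vartheta|\le(1-r)/4$. By Jensen's formula, $H^{(\vartheta)}$ has length $f+4\log\frac2{1+r}$. Fix $r$ so that this is at most $g$. Fix $\vartheta_1,\dots,\vartheta_J$ whose arcs cover $[0,\pi]$, and put $k_0=\lfloor D/2^J\rfloor$.

In branch 1, use $H^{(\vartheta_j)}$ at the levels $2^{j-1}k_0<k\le2^jk_0$. All other branch links, and the link $p\to p'$, equal $\rho$. Use the topologies $T,T'$ of Theorem 12. The link entering $v_j$ is the constant $\rho^2$ in $T$ and the constant $\rho^{2+\varphi_j}$ in $T'$, with $\varphi=(0,1,-1,0)$. Branches 2, 3 and 4 then have the same joint law in both networks.

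The leaves of branch 1 have the form $x_i=Rx_{v_1}+y_i$, and their average is $Rx_{v_1}+\bar y$. By symmetry, all the $y_i$ have the same cross spectrum with $\bar y$. The deviations of the leaves from their average are therefore independent of $\bar y$, of $x_{v_1}$ and of the other branches. Their law is the same in both networks, so they can be discarded.

Let $|\omega|$ lie in arc $j$ and put $k=2^jk_0$. Let $R_{>k}$ be the product of the links at the levels greater than $k$. The noises of level $k$ give $\Phi_{\bar y\bar y}\ge\lambda2^{-k}|R_{>k}|^2$. The $k/2$ notches centred at $\vartheta_j$ give $|R|^2\le4^{-k}|R_{>k}|^2$. Since $k\ge2k_0$, at every frequency

$$|R|^2\le\varepsilon\,\Phi_{\bar y\bar y},\qquad\varepsilon:=4^{-k_0}/\lambda .$$

Deleting the term $Rx_{v_1}$ produces the same reference law from both networks. Given the top nodes, this term shifts the record of $\bar y$, whose covariance we call $\Sigma$, by a vector $\mu$. Moreover $E[\mu\mu^T]\preceq\varepsilon\Sigma$. The relative entropy of either record with respect to the reference law is thus at most $\frac12E[\mu^T\Sigma^{-1}\mu]\le\varepsilon N/2$. Since $\varepsilon=O(n^{-c})$ with $c=2^{1-J}$, Pinsker's inequality completes the proof. ■

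## VII. CONCLUSIONS

No bound on the log-coherence lengths turns the exact reconstruction of [1] into reconstruction from polylogarithmic records. This holds even for balanced rooted trees with Gaussian noise, a constant noise margin and second-order links. For the class of Definition 4, under (2) with a vanishing margin, the best possible exponent is $\gamma(g)$ and it is attained in polynomial time. For a constant margin $f$, the exponent is located only between $\gamma(g-f)$ and $\gamma(g)$. Whether the upper bound extends to all minimal polytrees remains open.

## APPENDIX

*Proof of Lemma 8:* Let $x(t)$ be the vector of observed nodes. For an integer $M$ chosen below, form

$$\xi=\binom{2M}{M}^{-1/2}\sum_{t=0}^M\binom Mt e^{-i\omega t}x(t).$$

Then $E[\xi\xi^*]=(V_M*\Phi)(\omega)=:\tilde\Phi$, which is positive definite. Put $b=(2D+3)K$. Blocks of the record separated by more than $b$ time steps give independent copies of $\xi$.

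*Bias.* By (A1), the logarithmic derivative of each $\Phi_{ij}$ has modulus at most $b$. Thus $|\Phi_{ij}(\omega+u)/\Phi_{ij}(\omega)-1|\le e^{b|u|}-1$. For $M\ge b^2$, integration against the bound (4) gives $|\tilde\Phi_{ij}/\Phi_{ij}(\omega)-1|=O(b/\sqrt M)$. We can therefore choose $M=O(b^2/\kappa^2)$ so that

$$e^{-\kappa/2}C_{ij}\le|\tilde\Phi_{ij}|^2\le e^{\kappa/2}C_{ij}\quad\text{for all }i,j.$$

The weights are nonnegative, so $s:=\sum_{i,j}\theta_i\phi_j|\tilde\Phi_{ij}|^2$ is within a factor $e^{\kappa/2}$ of $[\theta,\phi]$.

*Variance.* Let $S$ and $S'$ be independent averages of $\nu$ copies of $\xi\xi^*$ each, and put

$$U=\operatorname{Re}\sum_{i,j}\theta_i\phi_jS_{ij}\overline{S'_{ij}} .$$

Write $S=\tilde\Phi^{1/2}(I+\Delta)\tilde\Phi^{1/2}$, and define $\Delta'$ from $S'$ in the same way. Let

$$P=\tilde\Phi^{1/2}\operatorname{diag}(\theta)\tilde\Phi^{1/2},\qquad Q=\tilde\Phi^{1/2}\operatorname{diag}(\phi)\tilde\Phi^{1/2}.$$

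These matrices are positive semidefinite. They satisfy $\operatorname{tr}(PQ)=s$ and $\|P\|_F^2,\|Q\|_F^2\le4e^{\kappa/2}\le5$. Moreover,

$$U-s=\operatorname{Re}\big(\operatorname{tr}(P\Delta Q)+\operatorname{tr}(PQ\Delta')+\operatorname{tr}(P\Delta Q\Delta')\big). \tag{12}$$

We can write $\tilde\Phi^{-1/2}\xi=W\zeta$, where $\zeta$ is a real standard Gaussian vector and $WW^*=I$. For any matrix $A$, the quadratic form $\zeta^TW^*AW\zeta$ has variance at most $2\|W^*AW\|_F^2=2\|A\|_F^2$. Hence

$$E|\operatorname{tr}(A\Delta)|^2\le2\|A\|_F^2/\nu . \tag{13}$$

Since $\|PQ\|_F^2\le\|P\|\,\|Q\|\operatorname{tr}(PQ)\le5s$, each of the first two traces in (12) has second moment at most $10s/\nu$. For the third, apply (13) first to $\Delta'$ and then to each entry of $P\Delta Q$. This bounds its second moment by $4\|P\|_F^2\|Q\|_F^2/\nu^2$. The three traces are uncorrelated, so

$$E(U-s)^2\le\frac{20s}{\nu}+\frac{100}{\nu^2}.$$

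*The estimate.* Take $\nu$ to be a large constant multiple of $e^\Lambda/\kappa^2$. By Chebyshev's inequality,

$$|U-s|\le\tfrac\kappa8\max(s,e^{-\Lambda})$$

with probability at least $3/4$. The median of $O(\log(1/\alpha))$ independent copies of $U$ satisfies the same inequality with probability at least $1-\alpha$.

Let $\hat s$ be the larger of this median and $e^{-\Lambda}$. On that event, $\hat s$ is within a factor $e^{\kappa/2}$ of $\max(s,e^{-\Lambda})$, so it is accurate. The procedure uses $O(\nu\log(1/\alpha))$ blocks of length $O(b^2/\kappa^2)$, gaps included, which gives the stated record length. ■
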